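\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\SNN}{\mathcal S_{\rm NN}}
\newcommand{\Pd}{P_{\rm data}}
\newcommand{\dd}{\mathrm d}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\bf #1}}

\title{\bf Diffusion Factor Models Revisited:\\
A Short Proof of Distribution and Subspace Recovery}
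\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Diffusion factor models simulate the returns of $d$ assets driven by $k$ latent factors. The main
theorem of Chen, Xu, Xu, and Zhang states that such a model, trained on $n$ observations, recovers
the return distribution and its leading eigenspace at rates whose exponents depend only on $k$. We
give a short, self-contained proof. The key observation is that the sampler of every network in the
class outputs a Gaussian vector plus a bounded vector. Both conclusions then follow from one
Hellinger bound, and no stability analysis of the reverse process is needed. The argument drops the
Lipschitz assumption on the score and improves the total variation bound from
$\tO(d^{5/4}n^{-\frac1{2(k+5)}})$ to $\tO(d^{1/2}n^{-\frac1{k+5}})$. The Lipschitz budget of the
network in the original statement has to be corrected: we show that the theorem is false with the
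printed value.
\end{abstract}

\tableofcontents

\section{Introduction}

Risk management calls for simulated returns on many assets, while the stationary history available
for fitting a simulator is short. Diffusion models are flexible simulators, but their generic
statistical guarantees deteriorate quickly with the dimension. \citet{cxxz}, henceforth CXXZ, respond
by building a factor structure into the score network. Their main result (Theorem~3; we use the
numbering of the January 2026 version) bounds the error of the generated distribution and of the
principal subspace computed from generated samples. Its proof passes through two preliminary
theorems and twelve lemmas, and it treats the two conclusions by separate methods.

\subsection{Our Work and Contributions}

We prove both conclusions from the model assumptions, including the approximation and estimation
steps, and use no result of CXXZ.

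First, we reduce subspace recovery to distribution estimation. CXXZ couple the true and learned
reverse processes because a small total variation distance does not control covariances. A small
Hellinger distance does control them, given fourth moments. The architecture supplies these moments
whatever the outcome of training (Lemma~\ref{lem:tail}).

Second, we shorten the path to the Hellinger bound. One divergence between Gaussians handles both
early stopping and initialization. One exponential moment gives all the regularity of the score that
we need. An exact interpolation formula gives the approximating network.

Third, the resulting bounds are stronger. The total variation exponent doubles, $d^{5/4}$ becomes
$d^{1/2}$ throughout, and the smoothness assumptions are not used.

Finally, we make one necessary correction. CXXZ cap the Lipschitz constant of the network at $10k$
times an asserted Lipschitz bound for its target. That bound can fail, and then so can the theorem
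(Proposition~\ref{prop:counter}). We keep their cap whenever the bound holds, and otherwise use the
actual Lipschitz constant in the same formula.

\subsection{Related Literature}

\paragraph{Factor Models.} The model, score formula, network class, and estimator are those of CXXZ,
who build on the noiseless subspace analysis of \citet{chen23}. \citet{kong} use a similar score
decomposition for tensor data. \citet{fade} estimate densities in factor models with a spectral and
kernel method. We know of no other proof of the theorem of CXXZ.

\paragraph{Statistical Theory of Diffusion Models.} The closest analysis is that of \citet{yp}, who
obtain total variation bounds for a low-dimensional signal in isotropic noise. They apply Bernstein's
inequality to the excess denoising loss, as do \citet{holk} and \citet{sal}. Our
Theorem~\ref{thm:est} follows this known route. \citet{sal} also aim at a concise proof, for
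Wasserstein rates in the ambient dimension, and rely on Gr\"onwall stability of one-sided Lipschitz
networks. The use of Girsanov's theorem is standard \citep{chewi}, and bounding the initialization
error by convexity appears in \citet{cll}.

\paragraph{Borrowed Tools.} Our network is the linear interpolant on Kuhn's triangulation, whose ReLU
realization and regularity are known \citep{yarotsky,hk}. We write it through the threshold rounding
familiar from the Lov\'asz extension. The count of networks is the usual one \citep{sh}. Hellinger
control of moments is common in Bayesian inverse problems \citep{stuart}. Variation of constants,
which we use to bound tails, also underlies exponential-integrator samplers \citep{deis}.

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_\op$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_{\psi_2}$ for the
Euclidean, operator, Frobenius, and sub-Gaussian norms, and $\lambda_i$ for the $i$-th largest
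eigenvalue. The Hellinger distance $H(P,P')=\|\sqrt p-\sqrt{p'}\|_{L^2}$ satisfies
$\TV\le H\le\min\{\sqrt2,\sqrt{\KL}\}$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ is a
polynomial, with absolute degree and coefficients, in $k$ and the constants
$\sigma_{\max},1/\sigma_d,v,L_s,C_0$ introduced below. In particular, $C$ is free of $d$ and $n$.

\section{Problem Set-up}

\subsection{Diffusion Models}

The forward process is $\dd R_t=-\frac12R_t\,\dd t+\dd W_t$ with $R_0\sim\Pd$. Thus
$R_t\mid R_0\sim\cN(\alpha_tR_0,h_tI_d)$, where $\alpha_t=e^{-t/2}$ and $h_t=1-e^{-t}$. Let $P_t$ and
$p_t$ be the law and density of $R_t$, and let $s^*(\cdot,t)=\nabla\log p_t$. Fix $0<t_0<1\le T$. A
candidate score $s$ drives the sampler
\begin{equation}\label{eq:sde}
\dd X_u=\big(\tfrac12X_u+s(X_u,T-u)\big)\dd u+\dd\overline W_u,\qquad 0\le u\le T-t_0 .
\end{equation}
If $s=s^*$ and $X_0\sim P_T$, then $X_u\sim P_{T-u}$ \citep{hp}. We write $P^s$ for the law of
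$X_{T-t_0}$ when $X_0\sim\cN(0,I_d)$. The denoising loss and the score error are
\[
\ell(r,s)=\int_{t_0}^T\E\Big[\Big\|s(R_t,t)+\frac{R_t-\alpha_tr}{h_t}\Big\|^2\,\Big|\,R_0=r\Big]\dd t,
\qquad
\cE(s)=\int_{t_0}^T\E\|(s-s^*)(R_t,t)\|^2\dd t .
\]
CXXZ divide both by $T-t_0$, which does not affect minimizers.

\subsection{Asset Returns and Factor Structure}

\begin{assumption}[Factor model]\label{as:factor}
$\Pd$ is the law of $R=\beta F+\varepsilon$. Here $\beta\in\R^{d\times k}$ satisfies
$\beta^\top\beta=I_k$, the noise $\varepsilon\sim\cN(0,\diag(\sigma_1^2,\dots,\sigma_d^2))$ is
independent of $F$, and $\sigma_{\max}\ge\sigma_1\ge\dots\ge\sigma_d>0$.
\end{assumption}

\begin{assumption}[Factor distribution]\label{as:tail}
$F$ has a density with $p_{\rm fac}(f)\le(2\pi)^{-k/2}C_1e^{-C_2\|f\|^2/2}$ for $\|f\|\ge B$, where
$B,C_1,C_2>0$.
\end{assumption}

Both assumptions are in force throughout. CXXZ also require a twice differentiable $p_{\rm fac}$ and
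an $L_s$-Lipschitz subspace score. We need neither, and $L_s\ge0$ enters only through the size of the
network.

Put $\Lambda_t=\diag(h_t+\alpha_t^2\sigma_i^2)$, $A_t=\beta^\top\Lambda_t^{-1}\beta$, and
$Z_t=\beta^\top\Lambda_t^{-1}R_t$. The diagonal entries of $\Lambda_t$ lie between
$\min\{1,\sigma_d^2\}$ and $\max\{1,\sigma_{\max}^2\}$, and
\begin{equation}\label{eq:cond}
R_t\mid F\sim\cN(\alpha_t\beta F,\Lambda_t),\qquad Z_t\mid F\sim\cN(\alpha_tA_tF,A_t).
\end{equation}
We have $\E e^{C_2\|F\|^2/4}\le e^{C_2B^2/4}+C_1(2/C_2)^{k/2}$, and $\E e^{\|G\|^2/4}=2^{k/2}$ for
$G\sim\cN(0,I_k)$. By Jensen's inequality, there is therefore a constant $v\ge1$, depending only on
$B,C_1,C_2,\sigma_d$, such that
\begin{equation}\label{eq:v}
\E e^{\|F\|^2/v}\le e^k\qquad\text{and}\qquad\E e^{\|Z_t\|^2/v}\le e^k\quad\text{for all }t\ge0 .
\end{equation}

\section{Score Decomposition and Network Class}\label{sec:score}

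\subsection{Score Decomposition}

For $z\in\R^k$, let $\mu_{z,t}$ be the probability measure with density proportional to
$e^{\Phi(f)}p_{\rm fac}(f)$, where $\Phi(f)=\alpha_tz^\top f-\frac12\alpha_t^2f^\top A_tf$. Its mean
$\xi(z,t)$ is the function that CXXZ denote by the same letter.

\begin{lemma}\label{lem:score}
For all $t\ge0$, we have $\xi(Z_t,t)=\E[F\mid R_t]$ and
\begin{equation}\label{eq:score}
s^*(r,t)=\alpha_t\Lambda_t^{-1}\beta\,\xi(\beta^\top\Lambda_t^{-1}r,t)-\Lambda_t^{-1}r .
\end{equation}
Moreover, $\|\xi\|\lesssim1+\|z\|$, $\|\nabla_z\xi\|_\op\lesssim1+\|z\|^2$, and
$\|\partial_t\xi\|\lesssim1+\|z\|^3$.
\end{lemma}

The proof is in Appendix~\ref{app:score}.

\subsection{Score Network Architecture}\label{sec:class}

The class $\SNN$ imitates \eqref{eq:score}. It consists of the maps
\begin{equation}\label{eq:class}
s(r,t)=\alpha_tD_tV\,g(V^\top D_tr,t)-D_tr,\qquad D_t=\diag\big(1/(h_t+\alpha_t^2c_i)\big),
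\end{equation}
where $V\in\R^{d\times k}$ has orthonormal columns and $c\in[0,\bar c]^d$ with
$\bar c=\max\{\sigma_{\max},\sigma_{\max}^2\}$. The ReLU network $g:\R^{k+1}\to\R^k$ has depth $L$,
width at most $M$, and at most $J$ nonzero parameters, each of magnitude at most $\kappa$. It
satisfies $\|g\|\le K$ and is $\gamma_1$-Lipschitz in $z$ and $\gamma_2$-Lipschitz in $t$. Given
i.i.d.\ observations $r^1,\dots,r^n$ from $\Pd$, the estimator $\widehat s$ is any measurable
minimizer of $\sum_i\ell(r^i,s)$ over $\SNN$.

\paragraph{Configuration.} With $\delta(n)=\frac{(k+10)\log\log n}{2\log n}$, set
\[
\epsilon=n^{-\frac{1-\delta(n)}{k+5}},\qquad\omega=k+\log\frac1\epsilon,\qquad S=2\sqrt{v\omega},
\qquad\Xi=(1+L_s)^k(1+\sigma_{\max}^k).
\]
We take $n\ge16$ large enough that $\epsilon\le1/2$. Let $L_0=(1+L_s)(1+\sigma_{\max}^4)$ and
\[
L_z=\max\Big\{2L_0,\ \sup_{\|z\|_\infty\le S,\ t\ge0}\|\nabla_z\xi\|_\op\Big\},\qquad
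\tau=\sup_{\|z\|_\infty\le S,\ 0\le t\le T}\|\partial_t\xi\| .
\]
For a sufficiently large constant $C_0$, free of $k$, $d$, and $n$, the configuration is
\begin{equation}\label{eq:config}
\begin{gathered}
\gamma_1=10kL_z,\qquad\gamma_2=10\tau,\qquad t_0=\epsilon,\qquad T=(4\gamma_1+2)\log(1/\epsilon),\\
L=\lceil C_0\omega\rceil,\qquad M=\lceil C_0(1+T\tau)\,\Xi\,\epsilon^{-(k+1)}\omega^{k/2}\rceil,\qquad J=LM,\\
K=C_0L_0\sqrt\omega,\qquad\kappa=\max\{L_0\sqrt\omega,\,T\tau\}.
\end{gathered}
\end{equation}
Lemma~\ref{lem:score} and the identity $\log n=(k+5)\log\frac1\epsilon+\frac{k+10}2\log\log n$ give
\begin{equation}\label{eq:orders}
L_z\lesssim\omega,\qquad\tau\lesssim\omega^{3/2},\qquad T\lesssim\omega^2,\qquad\omega\le\log n\lesssim\omega .
\end{equation}

\paragraph{Relation to the Printed Configuration.} This is the configuration of CXXZ with two points
of reading and one correction. The range of $c_i$, printed as $[0,\sigma_{\max}]$, must contain
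$\sigma_i^2$. The radius $S$ carries a constant factor, as it does in their Appendix~B.1. The
correction is that they take $L_z=2L_0$, asserting that $\xi$ is $2L_0$-Lipschitz. Their assumption on
the score bounds $\alpha_t\nabla_z\xi$ rather than $\nabla_z\xi$, and
Proposition~\ref{prop:counter} shows that the difference matters.

\section{Score Approximation and Estimation}\label{sec:est}

\subsection{Theory of Score Approximation}

\begin{theorem}\label{thm:approx}
Under \eqref{eq:config}, some $\bar s\in\SNN$ satisfies
$\E\|(\bar s-s^*)(R_t,t)\|^2\lesssim\alpha_t^2\omega^3\epsilon^2$ for all $t\in[0,T]$. In particular,
$\cE(\bar s)\lesssim\omega^3\epsilon^2$.
\end{theorem}

\paragraph{Proof Overview.} We round the input to a grid at random and average the truncated values
of $\xi$. The average inherits the range and regularity of its target, and it is exactly a ReLU
network. See Appendix~\ref{app:approx}.

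\subsection{Theory of Score Estimation}

\begin{theorem}\label{thm:est}
Let the hyperparameters be arbitrary, let $n\ge4$, and put $Q=n+d+L+M+\kappa+\bar c+T+1/t_0$. With
probability at least $1-\frac1{2n}$,
\begin{equation}\label{eq:oracle}
\sqrt{\cE(\widehat s)}\le\inf_{s\in\SNN}\sqrt{\cE(s)}+3\rho,\qquad
\rho^2\lesssim\frac{(K^2+d)(T+1/t_0)(J+d)L\log^2Q}{n}.
\end{equation}
Under \eqref{eq:config}, if $d\le\epsilon^{-2}$, then $\rho^2\lesssim\Xi d\epsilon^2$, and hence
$\cE(\widehat s)\lesssim(\omega^3+\Xi d)\epsilon^2$ on the same event.
\end{theorem}

\paragraph{Discussion on the Rate.} The factor $1/t_0$ multiplies only the stochastic term, which is
small enough to absorb it. The score error is therefore of order $\epsilon^2$, whereas CXXZ obtain
$\epsilon^2/t_0=\epsilon$. This gain is what lets a Hellinger bound deliver the subspace rate
$\epsilon$. The proof is in Appendix~\ref{app:est}.

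\section{Theory of Distribution Estimation}\label{sec:main}

\subsection{Main Results}

Let $\widehat P_{t_0}=P^{\widehat s}$ and $\Sigma_0=\Cov(\Pd)$. Draw $m$ independent samples from
$\widehat P_{t_0}$, and let $\widehat\Sigma_0$ be their sample covariance, centered at the sample mean
and normalized by $m-1$. Let $U,\widehat U\in\R^{d\times k}$ hold the leading $k$ orthonormal
eigenvectors of $\Sigma_0$ and $\widehat\Sigma_0$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:factor}--\ref{as:tail} hold, use the configuration \eqref{eq:config}, and
let $m\ge\max\{2,\lambda_1(\Sigma_0)^{-2}d\epsilon^{-2}\log n\}$. Put
\[
\Delta=\big(\sqrt{\Xi d}+\log^{3/2}n\big)\,n^{-\frac{1-\delta(n)}{k+5}} .
\]
With probability at least $1-1/n$, both of the following hold.
\begin{enumerate}
\item \textbf{Return distribution.} $\TV(\Pd,\widehat P_{t_0})\lesssim\Delta$.
\item \textbf{Latent subspace.} $\|\widehat\Sigma_0-\Sigma_0\|_\op\lesssim\Delta\log n$. Consequently,
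for $1\le i\le k$,
\[
\Big|\frac{\lambda_i(\widehat\Sigma_0)}{\lambda_i(\Sigma_0)}-1\Big|\lesssim\frac{\Delta\log n}{\lambda_i(\Sigma_0)},
\qquad
\|\widehat U\widehat U^\top-UU^\top\|_{\rm F}\lesssim\frac{\Delta\log n}{\lambda_k(\Sigma_0)-\lambda_{k+1}(\Sigma_0)} .
\]
\end{enumerate}
\end{theorem}

\paragraph{Comparison with the Original Bounds.} Let
$\Gamma=(1+\sigma_{\max}^k)d^{5/4}k^{(k+10)/4}\log^{5/2}n$. CXXZ state $\tO(\Gamma\sqrt\epsilon)$ in
part~1. In part~2 their numerators are $\tO(\lambda_1(\Sigma_0)\Gamma\epsilon)$, with a further
$\sqrt k$ for the eigenspace. Theorem~\ref{thm:main} implies all three bounds, because
\[
\Delta\log n\le2(1+L_s)^{k/2}(1+\sigma_{\max}^k)\,d^{1/2}\epsilon\log^{5/2}n,
\]
a fixed polynomial in $k$ is $\mathcal O(k^{(k+10)/4})$, and $\lambda_1(\Sigma_0)\ge\sigma_d^2$. Their
$\tO$ likewise absorbs factors in $L_s$, $\sigma_d$, and the tail constants, as well as a fixed power
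of $\sigma_{\max}$ (see Step~6 of their Appendix~B.2).

\paragraph{Proof Sketch.} Two lemmas, valid for every member of $\SNN$, connect
Theorem~\ref{thm:est} to the generated samples.

\begin{lemma}\label{lem:hell}
For every $s\in\SNN$, we have $H^2(\Pd,P^s)\lesssim\cE(s)+d\,(t_0^2+e^{-T})$.
\end{lemma}

\begin{lemma}\label{lem:tail}
For every $s\in\SNN$, the law $P^s$ is that of a sum $G+Y$, where $G$ is centered Gaussian with
$\|\Cov(G)\|_\op\le3(1+\bar c)$ and $\|Y\|\le\sqrt kK$ almost surely. The two terms may be dependent.
\end{lemma}

Lemma~\ref{lem:hell} gives part~1. Lemma~\ref{lem:tail} supplies the fourth moments that turn the
Hellinger bound into a covariance bound, and the tails that make the sample covariance concentrate.
The complete proof is in Appendix~\ref{app:main}.

\paragraph{Necessity of the Correction.} The next result is proved in Appendix~\ref{app:counter} and
plays no part in the proof of Theorem~\ref{thm:main}.

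\begin{proposition}\label{prop:counter}
Fix any $d$. Let $k=1$, $\beta=e_1$, $\sigma_i=\sigma_{\max}=1$, and $F\sim\cN(0,10^8)$. All
assumptions of CXXZ hold with $L_s=1$. If \eqref{eq:config} is used with their value
$\gamma_1=20kL_0=80$, then $\TV(\Pd,\widehat P_{t_0})$ exceeds a positive constant with probability
tending to one.
\end{proposition}

\subsection{Highlights of the Simplification}

\paragraph{Subspace Recovery.} CXXZ use a four-term covariance decomposition, a coupling of two
nonlinear diffusions, and a Gr\"onwall exponent evaluated in three cases (their Lemmas~2 and~3). Here
we solve a scalar linear equation and apply the Cauchy--Schwarz inequality. The value of $\gamma_1$
never enters the analysis of the sampler.

\paragraph{Distribution and Score Estimation.} Conditioning on $F$ replaces the Taylor expansion of
the data density, its Fisher information bound, and the mixing estimate (their Lemmas~C.1, C.4,
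and~C.5). The score formula needs no time-varying projections, and the network needs no approximate
multiplication. Exponential moments and a net in a weighted norm replace the tail integrals of their
Lemmas~B.2 and~B.3.

\section{Conclusion and Future Work}

In a diffusion factor model, subspace recovery follows from distribution estimation in Hellinger
distance, because the architecture keeps the generated returns sub-Gaussian. Like CXXZ, we assume
exact minimization of the loss and sampling in continuous time. The exponent $1/(k+5)$ comes from
their tuning, and we do not claim that it is optimal. Lemma~\ref{lem:tail} uses that $D_t$ is
diagonal, so correlated residuals would require a further argument.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Omitted Proof in Section~\ref{sec:score}}\label{app:score}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
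By \eqref{eq:cond}, $p_t$ is a Gaussian mixture. Differentiating it gives
$s^*(r,t)=\Lambda_t^{-1}(\alpha_t\beta\,\E[F\mid R_t=r]-r)$. By Bayes' rule, the law of $F$ given
$R_t=r$ is $\mu_{z,t}$ with $z=\beta^\top\Lambda_t^{-1}r$. This proves the two identities.

Next, $\Phi(f)\le\|f\|^2/(2v)+v\|z\|^2/2$, while the normalizing constant satisfies
$\E e^{\Phi(F)}\ge e^{\E\Phi(F)}$. With \eqref{eq:v}, this yields
\[
\log\int e^{\|f\|^2/(2v)}\,\dd\mu_{z,t}\le k+\frac v2\|z\|^2-\E\Phi(F)\lesssim1+\|z\|^2 .
\]
Hence $\int\|f\|^j\dd\mu_{z,t}\lesssim1+\|z\|^j$ for $j=1,2,3$, by Markov's inequality. The three
bounds follow, since differentiation under the integral gives
\[
\nabla_z\xi=\alpha_t\Cov_{\mu_{z,t}}(f),\qquad\partial_t\xi=\Cov_{\mu_{z,t}}\big(f,\partial_t\Phi(f)\big),
\]
and $|\partial_t\Phi(f)|\lesssim\|z\|\|f\|+\|f\|^2$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:est}}

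\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Let $f$ be $\xi$ followed by the projection onto the ball of radius $S$. The projection is
$1$-Lipschitz, so Lemma~\ref{lem:interp} below applies with $a=L_z$ and provides a network $g$.
Define $\bar s$ by \eqref{eq:class} with this $g$, $V=\beta$, and $c_i=\sigma_i^2$. By
\eqref{eq:score},
\[
\|(\bar s-s^*)(R_t,t)\|\lesssim\alpha_t\|(g-\xi)(Z_t,t)\| .
\]
If $\|Z_t\|\le S$ and $\|\xi(Z_t,t)\|\le S$, the last norm is at most
$(6\sqrt kL_zS+1)\epsilon\lesssim\omega^{3/2}\epsilon$. By Jensen's inequality,
$\xi(Z_t,t)=\E[F\mid R_t]$ obeys the same bound \eqref{eq:v} as $F$. So each of the two conditions
fails with probability at most $e^{k-S^2/v}\le\epsilon^4$. By the Cauchy--Schwarz inequality, failure
contributes at most
$\sqrt2\,\epsilon^2\big(\E(S+\|\xi(Z_t,t)\|)^4\big)^{1/2}\lesssim\omega\epsilon^2$ to
$\E\|(g-\xi)(Z_t,t)\|^2$. \qed

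\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}

\step{Step 1: The Excess Loss.} For a vector field $\varphi$, let
$\|\varphi\|_r^2=\int_{t_0}^T\E[\|\varphi(R_t,t)\|^2\mid R_0=r]\,\dd t$. Then
$\ell(r,s)=\|s-y_r\|_r^2$ with $y_r(x,t)=(\alpha_tr-x)/h_t$. Put
$\bar\ell_s(r)=\ell(r,s)-\ell(r,s^*)$. Differentiating $p_t$ as a mixture over $R_0$ gives
$s^*(R_t,t)=\E[y_{R_0}(R_t,t)\mid R_t]$, so by orthogonality
\[
\E\bar\ell_s(R)=\E\|s-s^*\|_R^2=\cE(s).
\]
Every $s\in\SNN\cup\{s^*\}$ satisfies $\|s(x,t)\|\lesssim(1+K+\|x\|)/h_t$. Also
$\E[\|R_t\|^2\mid R_0=r]\le\|r\|^2+d$ and $\int_{t_0}^Th_t^{-2}\dd t\le2(T+1/t_0)$. Therefore
\[
\ell(r,s)\le\Psi(r):=C(T+1/t_0)(K^2+d+\|r\|^2)
\]
for some $4\le C\lesssim1$. Factoring a difference of squares gives, for any two such scores,
\begin{equation}\label{eq:diff}
|\ell(r,s)-\ell(r,s')|\le2\sqrt{\Psi(r)}\,\|s-s'\|_r .
\end{equation}
By \eqref{eq:v} and Assumption~\ref{as:factor}, $\|R\|^2$ has sub-exponential norm $\lesssim d$. So
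there is a level $b\lesssim(T+1/t_0)(K^2+d)\log n$ with
$\E[\Psi(R)\mathbf 1\{\Psi(R)>b\}]\le bn^{-3}$. In particular, $\mathbb P(\Psi(R)>b)\le n^{-3}$ and
$\E\Psi(R)\le2b$.

\step{Step 2: A Finite Net.} For $t\in[t_0,T]$, each term of \eqref{eq:class} is a composition of
ReLUs and at most $L+4$ affine maps, whose dimensions and entries are at most $Q$. Moving every
parameter by at most $\eta$ moves these entries by at most $Q^2\eta$. Replacing the maps one at a time
shows that $s(x,t)$ moves by at most $Q^{\mathcal O(L)}\eta(1+\|x\|)$. Choose
$\eta=Q^{-\mathcal O(L)}$ so that this is at most $(1+\|x\|)/n$.

There are at most $Q^{\mathcal O(J)}$ sparsity patterns. Each leaves at most $J+dk+d$ parameters, all
in $[-Q,Q]$. Split their range into cubes of side $\eta$, and keep one member of $\SNN$ from each cube
that contains one. This gives a set $\mathcal M\subset\SNN$ with
$\log|\mathcal M|\lesssim(J+d)L\log Q$. Every $s\in\SNN$ has a neighbor $s'\in\mathcal M$ with
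$\|s-s'\|_r\le\sqrt{\Psi(r)}/n$ for all $r$, so \eqref{eq:diff} yields
\begin{equation}\label{eq:net}
|\bar\ell_s-\bar\ell_{s'}|\le2\Psi/n .
\end{equation}

\step{Step 3: Concentration.} The variable $\bar\ell_s(R)\mathbf 1\{\Psi(R)\le b\}$ is bounded by $b$
in absolute value, and its mean is within $b/n$ of $\cE(s)$. By \eqref{eq:diff}, its second moment is
at most $4b\,\cE(s)$. By Bernstein's inequality \citep[Theorem~2.10]{blm}, its sample average is within
$\sqrt{8b\,\cE(s)x/n}+bx/n$ of its mean with probability at least $1-2e^{-x}$.

Take $x=\log(2n^2|\mathcal M|)$. With probability at least $1-2n^{-2}\ge1-\frac1{2n}$, this holds for
all $s\in\mathcal M$, and $\Psi(r^i)\le b$ for all $i$. On that event, \eqref{eq:net} gives
\[
\Big|\frac1n\sum_{i=1}^n\bar\ell_s(r^i)-\cE(s)\Big|\le\rho\sqrt{\cE(s)}+\rho^2\qquad\text{for all }s\in\SNN,
\]
where $\rho^2$ is an absolute multiple of $bx/n$. Since $\widehat s$ minimizes the sample average,
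\[
\cE(\widehat s)-\rho\sqrt{\cE(\widehat s)}\le\cE(s)+\rho\sqrt{\cE(s)}+2\rho^2 .
\]
Completing both squares proves \eqref{eq:oracle}.

\step{Step 4: The Rate.} By \eqref{eq:orders}, $1/n\le\epsilon^{k+5}\omega^{-(k+10)/2}$ and
$J\lesssim\Xi\,\epsilon^{-(k+1)}\omega^{(k+9)/2}$. If $d\le\epsilon^{-2}$, it follows that
$(J+d)/n\lesssim\Xi\epsilon^4$. Moreover, $K^2+d\lesssim\omega d$, $T+1/t_0\lesssim1/\epsilon$, and
$L+\log Q\lesssim\omega$. Thus $\rho^2\lesssim\Xi d\,\omega^4\epsilon^3\lesssim\Xi d\epsilon^2$, and
Theorem~\ref{thm:approx} bounds the infimum in \eqref{eq:oracle}. \qed

\subsection{Supporting Lemma and Proof}

\begin{lemma}\label{lem:interp}
Use the configuration \eqref{eq:config}. Let $f:[-S,S]^k\times[0,T]\to\R^k$ satisfy $\|f\|\le S$ and be
$a$-Lipschitz in $z$ and $\tau$-Lipschitz in $t$, where $\sqrt ka\le\gamma_1$. Then some network $g$
allowed in \eqref{eq:class} satisfies $\|g\|\le S$ everywhere and $\|g-f\|\le(6\sqrt kaS+1)\epsilon$
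on the box.
\end{lemma}

\begin{proof}
Let $N_1=\dots=N_k=\lfloor1/\epsilon\rfloor-1\ge1/(3\epsilon)$ and
$N_{k+1}=\lceil(1+T\tau)/\epsilon\rceil$. Rescale the box to $\prod_i[0,N_i]$, which contains
$N\le2(1+T\tau)\epsilon^{-(k+1)}$ integer points. With $x$ the input clipped to this box, define
\begin{equation}\label{eq:round}
g=\int_0^1f\big(\lfloor x+u\mathbf 1\rfloor\big)\,\dd u
=\sum_yf(y)\Big(1-\max_i(x_i-y_i)_+-\max_i(y_i-x_i)_+\Big)_+ ,
\end{equation}
where $y$ runs over the integer points. The two expressions agree because the coefficient of $f(y)$
is the length of $\{u\in[0,1):y_i\le x_i+u<y_i+1\text{ for all }i\}$.

The integral shows that $\|g\|\le S\le K$. Rounding moves each coordinate by at most one grid step, so
the error is at most $2\sqrt kaS/N_1+\tau T/N_{k+1}\le(6\sqrt kaS+1)\epsilon$. Since
$\int_0^1|\lfloor x_i+u\rfloor-\lfloor x_i'+u\rfloor|\,\dd u=|x_i-x_i'|$, we also have
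$\|g(z,t)-g(z',t')\|\le a\|z-z'\|_1+\tau|t-t'|$. Both Lipschitz constraints follow.

The sum in \eqref{eq:round} is a ReLU network. Clipping takes two neurons per coordinate. The identity
$\max\{p,q\}=p+(q-p)_+$ computes the maxima in $\mathcal O(k)$ layers, with $\mathcal O(1)$ neurons
and weights per layer for each $y$. The sum takes $\mathcal O(kN)$ weights. To keep every parameter
within $1\le\kappa$, compute with $x/N_{k+1}$, $y/N_{k+1}$, and $f/S$. Then restore the factor
$SN_{k+1}$ in $\mathcal O(\log(SN_{k+1}))$ layers of width $\mathcal O(k)$, doubling a signal by adding
two copies of it. By \eqref{eq:orders}, the depth is at most $L$ when $C_0$ is large. After padding
with identity layers, the width is $\mathcal O(N)\le M$ and there are $\mathcal O(NL)\le J$ nonzero
parameters.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

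\step{Part 1: Return Distribution.} We have $t_0=\epsilon$ and $e^{-T}\le\epsilon^2$. If
$d\le\epsilon^{-2}$, Theorem~\ref{thm:est} and Lemma~\ref{lem:hell} give, with probability at least
$1-\frac1{2n}$,
\begin{equation}\label{eq:H}
\TV(\Pd,\widehat P_{t_0})\le H(\Pd,\widehat P_{t_0})\lesssim\Delta .
\end{equation}
If $d>\epsilon^{-2}$, then $\Delta\ge1$ and \eqref{eq:H} is trivial.

\step{Part 2: Latent Subspace.} Condition on training data for which \eqref{eq:H} holds. For a unit
vector $\theta$, the function $x\mapsto\theta^\top x$ has sub-Gaussian norm $\lesssim K$ under
$\widehat P_{t_0}$ by Lemma~\ref{lem:tail}, and under $\Pd$ by \eqref{eq:v} and
Assumption~\ref{as:factor}. For any densities $p,p'$, writing
$p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and using the Cauchy--Schwarz inequality gives
\[
|\E_P\varphi-\E_{P'}\varphi|\le H(P,P')\big(2\E_P\varphi^2+2\E_{P'}\varphi^2\big)^{1/2}.
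\]
Take $\varphi(x)=\theta^\top x$ and $\varphi(x)=(\theta^\top x)^2$, and then the supremum over
$\theta$. With $\Sigma'=\Cov(\widehat P_{t_0})$, we obtain
\[
\|\Sigma'-\Sigma_0\|_\op\lesssim K^2\Delta .
\]

Next we use the sub-Gaussian covariance bound \citep[Theorem~6.5]{wain}. If $x_1,\dots,x_m\in\R^d$ are
i.i.d.\ and centered, with $\|\theta^\top x_1\|_{\psi_2}\le\psi$ for all unit $\theta$, then with
probability at least $1-\frac1{4n}$,
\[
\Big\|\frac1m\sum_jx_jx_j^\top-\E x_1x_1^\top\Big\|_\op=\mathcal O\big(\psi^2(\sqrt\eta+\eta)\big),
\qquad\eta=\frac{d+\log n}m .
\]
Apply it to the generated samples minus their expectation, with $\psi\lesssim K$. Apply it also to the
single sub-Gaussian vector $\sqrt m\,\bar x$, where $\bar x$ is the average of the $x_j$, to get
$\|\bar x\|^2\lesssim K^2\eta$. The choice of $m$ ensures
$1/m\le\eta\le2\lambda_1(\Sigma_0)^2\epsilon^2\lesssim\epsilon^2$. Since
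$\widehat\Sigma_0=\frac m{m-1}\big(\frac1m\sum_jx_jx_j^\top-\bar x\bar x^\top\big)$, we have
$\|\widehat\Sigma_0-\Sigma'\|_\op\lesssim K^2\epsilon$ with conditional probability at least
$1-\frac1{2n}$. As $K^2\lesssim\log n$, this proves
$\|\widehat\Sigma_0-\Sigma_0\|_\op\lesssim\Delta\log n$.

Weyl's inequality and the Davis--Kahan theorem, in the form of \citet[Theorem~2]{yws}, finish the
proof:
\[
|\lambda_i(\widehat\Sigma_0)-\lambda_i(\Sigma_0)|\le\|\widehat\Sigma_0-\Sigma_0\|_\op,\qquad
\|\widehat U\widehat U^\top-UU^\top\|_{\rm F}\le
\frac{2\sqrt{2k}\,\|\widehat\Sigma_0-\Sigma_0\|_\op}{\lambda_k(\Sigma_0)-\lambda_{k+1}(\Sigma_0)} .
\tag*{\qedsymbol}
\]

\subsection{Supporting Lemmas for Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:hell}]
Let $t,t'\in[0,\infty]$, with $P_\infty=\cN(0,I_d)$, and put
$x_i=(\Lambda_t)_{ii}/(\Lambda_{t'})_{ii}$. By \eqref{eq:cond} and joint convexity of $\KL$,
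\begin{equation}\label{eq:gauss}
\KL(P_t\|P_{t'})\le\frac{(\alpha_t-\alpha_{t'})^2}2\,\E[F^\top A_{t'}F]+\frac12\sum_{i=1}^d(x_i-1-\log x_i)
\lesssim d\,(\alpha_t-\alpha_{t'})^2 .
\end{equation}
Here we used $x-1-\log x\le(x-1)^2/x$ and
$(\Lambda_t-\Lambda_{t'})_{ii}=(\alpha_t^2-\alpha_{t'}^2)(\sigma_i^2-1)$.

We use Girsanov's theorem in the following form \citep[Section~3.5, with Corollary~3.5.16]{ks}. Let
$X$ and $X'$ solve \eqref{eq:sde} with scores $s$ and $s'$ that are locally Lipschitz and of linear
growth in space, uniformly on $[t_0,T]$. Then the divergence between their path laws, and so between
their terminal laws, is at most
\begin{equation}\label{eq:girsanov}
\KL\big({\rm Law}(X_0)\,\|\,{\rm Law}(X_0')\big)+\frac12\int_{t_0}^T\E\|(s-s')(X_{T-t},t)\|^2\dd t .
\end{equation}
Members of $\SNN$ qualify, and so does $s^*$ by Lemma~\ref{lem:score}. Hence
$\KL(P_{t_0}\|P^s)\le\KL(P_T\|P_\infty)+\frac12\cE(s)$. The triangle inequality for $H$ now gives
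\[
H^2(\Pd,P^s)\le2\KL(P_0\|P_{t_0})+2\KL(P_T\|P_\infty)+\cE(s),
\]
and \eqref{eq:gauss} bounds both divergences.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $g_t$ be the output of the network along the path at time $u=T-t$, so that $\|g_t\|\le K$. Each
coordinate of \eqref{eq:sde} is a linear equation forced by $g_t$. With $\nu_i(t)=e^t-1+c_i$, we have
$(D_t)_{ii}=\nu_i'(t)/\nu_i(t)$, and the integrating factor is
\[
\pi_i(t)=\exp\int_{t_0}^t\Big(\frac12-\frac{\nu_i'}{\nu_i}\Big)=e^{(t-t_0)/2}\,\frac{\nu_i(t_0)}{\nu_i(t)} .
\]
By variation of constants,
\[
X_{T-t_0,i}=\underbrace{\pi_i(T)X_{0,i}+\int_0^{T-t_0}\pi_i(T-u)\,\dd\overline W_{u,i}}_{G_i}
+\underbrace{\int_{t_0}^T\pi_i(t)\,\alpha_t(D_t)_{ii}\,(Vg_t)_i\,\dd t}_{Y_i}.
\]
The weight $w_i=\nu_i(t_0)\nu_i'/\nu_i^2$ is positive and has integral one over $[t_0,\infty)$.
Moreover,
\[
\pi_i(t)\,\alpha_t(D_t)_{ii}=\alpha_{t_0}w_i(t),\qquad
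\pi_i(t)^2=\alpha_{t_0}^2\nu_i(t_0)\,w_i(t)\le(1+\bar c)\,w_i(t).
\]
The first identity bounds $|Y_i|$ by $K$ times the norm of the $i$-th row of $V$. So
$\|Y\|\le K\|V\|_{\rm F}=\sqrt kK$. The $G_i$ are independent centered Gaussians. By the second
identity and $w_i(T)\le1/h_T\le2$, their variances are at most $3(1+\bar c)$.
\end{proof}

\section{Additional Details on the Correction}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $w=10^8$ and $\varsigma_t=1+\alpha_t^2w$, so that $P_t=\cN(0,\diag(\varsigma_t,1,\dots,1))$. The
subspace score of CXXZ is $-e_1z/\varsigma_t$, which is $1$-Lipschitz. For $c\in[0,1]$, write
$D=1/(h_t+\alpha_t^2c)$ and define
\[
b_c(t)=\min\{80\alpha_tD^2-D,\ -1/\varsigma_t\},\qquad s_c(r,t)=(b_c(t)r_1,-r_2,\dots,-r_d).
\]
The minimum equals $-1/\varsigma_t$ when $\alpha_t\ge1/80$ or $\alpha_t\le80/(w+2)$, and then
$s_c=s^*$. So for large $n$, $\cE(s_c)$ is independent of $n$ and continuous in $c$.

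\step{Step 1: The Estimator Is Close to Some $s_c$.} If $s\in\SNN$ has $c_1=c$, its first component
satisfies $\partial s^{(1)}/\partial r_1\le80\alpha_tD^2-D$. Gaussian integration by parts under $P_t$
gives
\[
\E\langle s-s_c,s_c-s^*\rangle=(b_c\varsigma_t+1)\,\E\big[\partial s^{(1)}/\partial r_1-b_c\big]\ge0,
\]
because either the first factor vanishes or both are nonpositive. Therefore
\begin{equation}\label{eq:pyth}
\int_{t_0}^T\E\|(s-s_c)(R_t,t)\|^2\dd t\le\cE(s)-\cE(s_c).
\end{equation}

Now fix $c>0$. Then $s_c$ has the form \eqref{eq:class} with $V=e_1$, parameters $(c,1,\dots,1)$, and
$g(z,t)=a(t)z$, where $a(t)=\min\{80,\alpha_t(w+1-c)/(D\varsigma_t)\}$ is Lipschitz. Clip $z$ at a
fixed level. Since $\xi(z,t)=\alpha_twz/\varsigma_t$, both $S$ and $\tau$ tend to infinity. So for
large $n$ the construction of Lemma~\ref{lem:interp} applies to the clipped function with
$\gamma_1=80$. Its error tends to zero uniformly, as both functions are constant in $z$ beyond
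$\pm S$. Letting the clipping level grow and using continuity in $c$, we obtain
\[
\limsup_{n\to\infty}\ \inf_{s\in\SNN}\cE(s)\le\min_{c\in[0,1]}\cE(s_c).
\]
In \eqref{eq:oracle} we still have $\rho\to0$. Hence the left side of \eqref{eq:pyth}, for
$s=\widehat s$ and $c=\widehat c_1$, tends to zero in probability.

\step{Step 2: Every $s_c$ Generates Too Little Variance.} Started from $\cN(0,I_d)$, the sampler of
$s_c$ has law $\cN(0,\diag(q_t,1,\dots,1))$ at time $T-t$, where $q_T=1$ and
$-q_t'=(1+2b_c)q_t+1$. The variance $\varsigma_t$ solves the same equation with $-1/\varsigma_t$ in
place of $b_c$. Since $-2\le b_c\le-1/\varsigma_t$, comparison gives $1/3\le q_t\le\varsigma_t$. This
law thus has density at most $\sqrt{3(1+w)}\,p_t$. By \eqref{eq:girsanov} and Step~1,
$\KL(P^{s_c}\|\widehat P_{t_0})\to0$ in probability for $c=\widehat c_1$.

Finally, $b_c\le-3/4$ whenever $\alpha_t\le1/1280$, so $q_t\le2$ at those times. On the remaining
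interval, of length at most $2\log1280$, we have $b_c\le0$. Hence $q_{t_0}+1\le3\cdot1280^2<w/20$ for
every $c$. The first coordinate of $\Pd$ has variance $1+w$, so $\TV(\Pd,P^{s_c})$ is bounded below
uniformly in $c$ and $n$.
\end{proof}

\end{document}
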